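# Observability of Boolean control networks: A short unified proof based on partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Zhang determined four types of observability of Boolean control networks (BCNs) by building a weighted pair graph and, from it, three kinds of finite automata. We give a shorter route, valid for every BCN. An input sequence partitions the initial states according to their outputs, and the effect of prefixing a given input depends on this partition alone. Hence the partitions form a single finite automaton, from which all four types are read off. The same one-line recursion yields the criteria of Zhang and Zhang in their original form, their two bounds on input lengths, and the pairwise nonequivalence of the four types.

**Index Terms.** Boolean control network, observability, partition, finite automaton.

## I. Introduction

In 2009, Cheng and Qi [1] called a *Boolean control network* (BCN) observable if each initial state can be recognized by a suitable input sequence, and characterized this property for controllable networks. Three more types followed. The second, from 2010, allows a separate sequence for each pair of states [2]. The third, from 2011, asks for one sequence that serves all states [3]. The fourth, from 2013, requires every infinite sequence to do so [4].

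In 2014, Zhang and Zhang [5] gave necessary and sufficient conditions for all four types. They first form a weighted graph on pairs of states. Three algorithms, two of them subset constructions, then turn this graph into automata attached to individual states, to individual pairs, and to the set of all pairs. Each type is finally reduced, by its own argument, to completeness or to the presence of a cycle in these automata.

In 2016 and 2018, Cheng et al. [6], [7] gave concise tests for the second type, again by following pairs of states. Also in 2018, Guo [8] reduced observability to set reachability in parallel copies of the network. The 2023 survey [9] identifies the pair graph and Moore's partition [10] as the two main methods of the subject.

The automata of [5] extend an input sequence at its end, so they must remember where the competing initial states have moved. We extend it at its beginning. Then only the partition of the initial states by their outputs has to be remembered (Lemma 3.1). One automaton replaces the pair graph and the three algorithms. Three of the four criteria become restatements of the definitions, and the fourth follows from the pigeonhole principle (Theorem 3.2). The main theorem of [5] in its original form follows from the same lemma by one equivalence (Theorem 3.5). No result from the literature is used in the proofs.

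The ingredients have earlier sources. The partitions are the classical *initial state uncertainties* of machine testing; see [11], where they are followed forward together with the current states. Intersecting our recursion over all inputs gives Moore's refinement [10]. Reading observations backward to estimate an initial state is an idea of Wu and Lafortune [12], and Corollary 3.3 is essentially their reversed observer applied to a BCN. Our contribution is the observation that Moore's step, taken one input at a time, suffices for all four types.

Section II fixes notation. Section III proves the criteria and the length bounds. Section IV separates the four types, and Section V discusses costs.

## II. Preliminaries

### A. Boolean control networks and their algebraic forms

Let $\Delta_k=\{\delta_k^1,\dots,\delta_k^k\}$ be the set of columns of the $k\times k$ identity matrix. Write $\delta_k[i_1,\dots,i_s]$ for the logical matrix $[\delta_k^{i_1},\dots,\delta_k^{i_s}]$. A BCN with $n$ state nodes, $m$ input nodes and $q$ output nodes is given in the algebraic form [1]

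$$x(t+1)=Lu(t)x(t),\qquad y(t)=Hx(t). \tag{1}$$

Here $x\in\Delta_N$, $u\in\Delta_M$ and $y\in\Delta_Q$, with $N=2^n$, $M=2^m$ and $Q=2^q$. The matrices $L$ and $H$ are logical, and $L\delta_M^j$ is the $j$-th $N\times N$ block of $L$. We use only that $x\mapsto Lux$ and $x\mapsto Hx$ are maps between finite sets.

### B. Words and finite automata

A *word* is a sequence of inputs, finite unless stated otherwise. The empty word is $\epsilon$, and $|U|$ is the length of $U$.

Our automata are finite and deterministic, with alphabet $\Delta_M$, and all their states are reachable from the initial state. An automaton *reads* a word if all transitions along it, starting from the initial state, are defined. It is *complete* if no transition is undefined. Loops count as cycles.

### C. Partitions

Pairs of states are unordered. We identify a partition of $\Delta_N$ with the set of pairs $(x,x')$ whose members lie in a common block. In particular,

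$$D=\{(x,x):x\in\Delta_N\},\qquad V=\{(x,x'):Hx=Hx'\}$$

are the partition into singletons and the partition by outputs. For $v=(x,x')$, put $v\cdot u=(Lux,Lux')$. In examples, $1|23|4$ denotes the partition with blocks $\{\delta_4^1\}$, $\{\delta_4^2,\delta_4^3\}$ and $\{\delta_4^4\}$.

## III. Determining the observability of BCNs

### A. The four types

Let $Y_x(U)=y(0)y(1)\cdots y(|U|)$ be the output sequence of (1) from the initial state $x$ under the word $U$. We say that $U$ *distinguishes* $x$ and $x'$ if $Y_x(U)\ne Y_{x'}(U)$. An infinite word distinguishes them if one of its finite prefixes does.

**Definition 1.** BCN (1) has the property

- **O1** if for each state some word distinguishes it from all other states;
- **O2** if any two distinct states are distinguished by some word;
- **O3** if some word distinguishes every two distinct states;
- **O4** if every infinite word distinguishes every two distinct states.

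These are Definitions 4–7 of [5]. Admitting the empty word changes nothing, since extending a word preserves the distinctions it makes.

### B. The partition automaton

Each word $U$ defines a partition

$$E_U=\{(x,x'):Y_x(U)=Y_{x'}(U)\},\qquad D\subseteq E_U\subseteq V=E_\epsilon .$$

For an input $u$ and a set $R\subseteq V$, put

$$\Phi_u(R)=\{v\in V: v\cdot u\in R\}.$$

If $R$ is a partition, then $\Phi_u(R)$ groups the states $x$ by two labels: the output $Hx$, and the block of $R$ containing $Lux$. For $U=u_0\cdots u_{p-1}$, write $\Phi_U=\Phi_{u_0}\circ\cdots\circ\Phi_{u_{p-1}}$. These maps preserve inclusions, unions and intersections.

**Lemma 3.1.** For every input $u$ and word $U$,

$$E_{uU}=\Phi_u(E_U). \tag{2}$$

Consequently, $E_U=\Phi_U(V)$.

*Proof.* The sequence $Y_x(uU)$ is $Hx$ followed by $Y_{Lux}(U)$. ∎

**Definition 2.** The *partition automaton* $\mathcal P$ has initial state $V$ and transitions $R\xrightarrow{u}\Phi_u(R)$.

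By Lemma 3.1, reading $U$ from right to left takes $\mathcal P$ to $E_U$. Thus the states of $\mathcal P$ are exactly the partitions $E_U$. They are found by applying the maps $\Phi_u$, starting from $V$, until nothing new appears.

### C. Determining all four types

**Theorem 3.2.** BCN (1) satisfies

1. O1 iff every singleton $\{x\}$ is a block of some state of $\mathcal P$;
2. O2 iff the intersection of the states of $\mathcal P$ is $D$;
3. O3 iff $D$ is a state of $\mathcal P$;
4. O4 iff every state of $\mathcal P$ on or reachable from a cycle equals $D$.

*Proof.* Since the states of $\mathcal P$ are the partitions $E_U$, items 1–3 restate Definition 1.

Assume O4. A state on or reachable from a cycle has the form $\Phi_U(R)$, where $R=\Phi_W(R)$ for a nonempty word $W$. For every $k$,

$$\Phi_U(R)=\Phi_{UW^k}(R)\subseteq\Phi_{UW^k}(V)=E_{UW^k}.$$

So the infinite word $UWW\cdots$ distinguishes no pair in $\Phi_U(R)$, and O4 gives $\Phi_U(R)=D$.

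Conversely, assume the condition in item 4, and let $p$ be the number of states of $\mathcal P$. Every walk of length $p$ contains a cycle, and so ends at $D$. Hence $E_U=D$ for all $U$ of length $p$, which implies O4. ∎

For O1, the type whose determination was the open problem addressed in [5], it is enough to keep individual blocks.

**Corollary 3.3.** Start with the blocks of $V$, and close this family under the operations

$$B\longmapsto\{x\in C: Lux\in B\},$$

where $u$ is an input and $C$ is a block of $V$. Then O1 holds iff every singleton is obtained.

*Proof.* For fixed $u$, the nonempty sets obtained in one step from the blocks of $E_U$ are the blocks of $E_{uU}$, by (2). So the nonempty sets in the closure are exactly the blocks of the states of $\mathcal P$. ∎

**Example 3.4.** Write $a=\delta_2^1$ and $b=\delta_2^2$. The running example of [5] is

$$La=\delta_4[1,2,2,1],\quad Lb=\delta_4[1,1,4,1],\quad H=\delta_2[1,2,2,2].$$

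The states of $\mathcal P$ are

$$V=1|234,\qquad E_a=1|23|4,\qquad E_b=1|24|3,$$

since $\Phi_a$ sends all three to $E_a$ and $\Phi_b$ sends all three to $E_b$. Their intersection is $D$, so O2 holds. The singleton $\{\delta_4^2\}$ is never a block, $D$ does not occur, and $E_a$ carries a loop. So O1, O3 and O4 fail.

### D. The criteria in [5]

We now prove the main theorem of [5] for the automata constructed there. For $T\subseteq V$, put

$$\sigma(T,u)=\{v\cdot u:v\in T\}\cap V,$$

and extend $\sigma$ to words letter by letter. For $S\subseteq V$, let $A_S$ be the automaton with initial state $S$ and transitions $T\xrightarrow{u}\sigma(T,u)$, left undefined when $\sigma(T,u)=\emptyset$. All its states are final.

Let $S_x$ be the set of pairs in $V\setminus D$ that contain $x$. Algorithms 3.1, 3.5 and 3.10 of [5] produce $A_{S_x}$, $A_{\{v\}}$ and $A_{V\setminus D}$, respectively. The *weighted pair graph* has vertex set $V$ and an edge $v\xrightarrow{u}v\cdot u$ whenever $v\cdot u\in V$. Thus $A_{\{v\}}$ is its part reachable from $v$.

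**Theorem 3.5** (Zhang and Zhang [5, Theorems 3.2, 3.3, 3.6, 3.7, 3.11, 3.12, 3.14, 3.15]). For BCN (1),

1. O1 fails iff $A_{S_x}$ is complete for some $x$ with $S_x\neq\emptyset$;
2. O2 fails iff $A_{\{v\}}$ is complete for some $v\in V\setminus D$;
3. O3 fails iff $A_{V\setminus D}$ is complete;
4. O4 fails iff $A_{\{v\}}$ has a cycle for some $v\in V\setminus D$, that is, iff a cycle of the weighted pair graph is reachable from $V\setminus D$.

In items 1–3, "is complete" may be replaced by "accepts every word".

*Proof.* For $T,R\subseteq V$, the set $\sigma(T,u)$ meets $R$ iff $T$ meets $\Phi_u(R)$: both say that $v\cdot u\in R$ for some $v\in T$. Moving the letters of $U$ across one at a time shows that $\sigma(S,U)$ meets $V$ iff $S$ meets $\Phi_U(V)$. By Lemma 3.1, for every nonempty $U$,

$$A_S\text{ reads }U\iff S\cap E_U\ne\emptyset. \tag{3}$$

Since all its states are reachable, $A_S$ is complete iff it reads, and hence accepts, every word. By (3), this means that no word distinguishes all pairs in $S$. Taking $S=S_x$, $\{v\}$ and $V\setminus D$ gives items 1–3.

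Being also finite, $A_{\{v\}}$ has a cycle iff it reads some infinite word. By (3), this means that some infinite word does not distinguish the pair $v$. This gives item 4. ∎

**Remark 3.1.** Equivalence (3) explains why one automaton suffices. The automata $A_S$ share their transition rule and differ only in where they start. After reversal they all start at $V$, and $S$ enters only in the final test.

### E. Lengths of input sequences

Let $N_{nd}=|V\setminus D|$. The two length bounds of [5] also have a common proof.

**Theorem 3.6** ([5, Theorems 3.9, 3.17]). BCN (1) satisfies O2 (respectively, O4) iff any two distinct states are distinguished by some word (respectively, by every word) of length $N_{nd}$.

*Proof.* Put $I_p=\bigcap_{|U|=p}E_U$ and $J_p=\bigcup_{|U|=p}E_U$. By (2),

$$I_0=J_0=V,\qquad I_{p+1}=\bigcap_u\Phi_u(I_p),\qquad J_{p+1}=\bigcup_u\Phi_u(J_p). \tag{4}$$

Both sequences decrease, since $E_{Uu}\subseteq E_U$, and all their terms contain $D$. By (4), each is constant once two consecutive terms agree. So both are constant from $p=N_{nd}$ on.

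By definition, O2 means $\bigcap_pI_p=D$, that is, $I_{N_{nd}}=D$. By the proof of Theorem 3.2, O4 holds iff $J_p=D$ for some $p$, that is, iff $J_{N_{nd}}=D$. ∎

**Remark 3.2.** The sequence $I_p$ is Moore's refinement [10]. Its terms are partitions, so it is constant from $p=N-r$ on, where $r$ is the number of blocks of $V$.

## IV. Pairwise nonequivalence of the four types

**Theorem 4.1** ([5, Section IV]). For BCNs, O4 ⇒ O3 ⇒ O1 ⇒ O2, and none of these implications can be reversed.

*Proof.* We use Theorem 3.2. The automaton $\mathcal P$ is finite and complete, so it has a cycle, and O4 makes $D$ a state. If $D$ is a state, then every singleton is a block of a state. If every singleton is a block of a state, then the states intersect in $D$.

Example 3.4 satisfies O2 but not O1. For the other two separations we adapt examples of [5]. Take $H=\delta_2[1,1,2,2]$ and $Lb=\delta_4[1,3,1,1]$, so that $V=12|34$ and $E_b=1|2|34$. In both networks below, every successor state is $\delta_4^1$ or $\delta_4^3$, and these have different outputs. Hence $\Phi_u(R)=E_u$ whenever $D\subseteq R\subseteq V$, and the states of $\mathcal P$ are $V$, $E_a$ and $E_b$.

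If $La=\delta_4[1,1,1,3]$, then $E_a=12|3|4$. Every singleton occurs as a block, but $D$ does not occur. So O1 holds and O3 fails.

If $La=\delta_4[1,3,1,3]$, then $E_a=D$, while $E_b\ne D$ carries a loop. So O3 holds and O4 fails. ∎

## V. Concluding remarks

The four criteria of [5], its length bounds and its strict hierarchy all follow from the recursion (2). The method also produces the required input sequences: reversing the label of a path from $V$ to $R$ in $\mathcal P$ gives a word $U$ with $E_U=R$.

The automaton $\mathcal P$ has at most $N^N$ states, and only the test for O3 needs it. For O1, Corollary 3.3 treats all initial states in one search through at most $2^N$ sets. For O2 and O4, the recursions (4) take time polynomial in $M$ and $N$. In terms of the number of nodes, these bounds are doubly exponential for O1 and O3 and exponential for O2 and O4, as for the constructions of [5]. We do not claim that $\mathcal P$ is smaller than the automata $A_S$ for every network.

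## References

[1] D. Cheng and H. Qi, "Controllability and observability of Boolean control networks," *Automatica*, vol. 45, pp. 1659–1667, 2009.

[2] Y. Zhao, H. Qi, and D. Cheng, "Input-state incidence matrix of Boolean control networks and its applications," *Systems & Control Letters*, vol. 59, pp. 767–774, 2010.

[3] D. Cheng and Y. Zhao, "Identification of Boolean control networks," *Automatica*, vol. 47, pp. 702–710, 2011.

[4] E. Fornasini and M. E. Valcher, "Observability, reconstructibility and state observers of Boolean control networks," *IEEE Trans. Automatic Control*, vol. 58, pp. 1390–1401, 2013.

[5] K. Zhang and L. Zhang, "Observability of Boolean control networks: A unified approach based on finite automata," *IEEE Trans. Automatic Control*, vol. 61, pp. 2733–2738, 2016. Statement numbers refer to arXiv:1405.6780.

[6] D. Cheng, H. Qi, T. Liu, and Y. Wang, "A note on observability of Boolean control networks," *Systems & Control Letters*, vol. 87, pp. 76–82, 2016.

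[7] D. Cheng, C. Li, and F. He, "Observability of Boolean networks via set controllability approach," *Systems & Control Letters*, vol. 115, pp. 22–25, 2018.

[8] Y. Guo, "Observability of Boolean control networks using parallel extension and set reachability," *IEEE Trans. Neural Networks and Learning Systems*, vol. 29, 2018.

[9] K. Zhang, "A survey on observability of Boolean control networks," *Control Theory and Technology*, vol. 21, 2023.

[10] E. F. Moore, "Gedanken-experiments on sequential machines," in *Automata Studies*, Princeton University Press, 1956, pp. 129–153.

[11] P. Panteleev, "Preset distinguishing sequences and diameter of transformation semigroups," arXiv:1412.0034, 2014.

[12] Y.-C. Wu and S. Lafortune, "Comparative analysis of related notions of opacity in centralized and coordinated architectures," *Discrete Event Dynamic Systems*, vol. 23, pp. 307–339, 2013.
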